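# ONE TANGENT IS ENOUGH: A SHORT PROOF OF THE RELAXED-REGRET GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that distrusts its critic can minimize its worst regret over a family of plausible critics. Distributionally Robust Relaxed Regret Optimization (DR3O) replaces this criterion by a soft surrogate. Its main result places the surrogate between two other regrets, bounds the gaps, and gives a policy gradient. The existing proof uses entropy-penalized variational problems for the bounds and Danskin's theorem for the gradient. We prove the whole result from elementary comparisons and one classical inequality: a soft maximum lies above its tangent. Varying the critic in this inequality bounds the relaxation gap, and varying the actor gives the gradient. The soft maximum and the supremum over critics are never differentiated. All constants are preserved and no assumption is added. The argument also gives a global inequality that remains valid where the gradient does not exist.

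## 1 INTRODUCTION

A surrogate objective is useful once we know how far it lies from the quantity it replaces and how to descend it. Worst-case regret needs such a surrogate, since evaluating it requires a search over both a critic and a competing action. Anonymous (2026), hereafter the DR3O paper, constructs one for actor-critic learning and answers both questions.

That paper labels no statement a theorem. We take its main theorem to be the theoretical contribution announced in its introduction: the relaxed regret is a lower bound on hard regret, its approximation gaps are controlled, and its gradient is an ordinary policy gradient for a shaped critic. Formally, this comprises its Propositions 1, 2 and 4 together with its bounds (24)–(26). Its twin-critic application and importance-sampling estimates are separate results that we do not revisit.

The only proof we know is the original one, and it handles the two questions with different tools. For the relaxation gap, it rewrites both soft regrets as entropy-penalized optimizations over comparator distributions. For the gradient, it applies the theorem of Danskin (1967) at every action and moves the resulting derivatives through two integrals. We observe that both steps ask how much a soft maximum can fall when its argument changes. The Gibbs–Bogoliubov inequality answers this in one line. That inequality is classical, as is the idea of reading a derivative from a touching lower bound (Milgrom & Segal, 2002). Appendix B details these debts.

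This note offers the following:

- **A common proof of the gap and the gradient.** Each follows from one substitution in the same inequality.
- **Fewer prerequisites.** Beyond elementary comparisons, we use scalar Jensen, Fubini for bounded functions, and the vanishing of a gradient at an interior minimum.
- **A stronger conclusion.** The shaped critic gives a global affine lower bound on relaxed regret at every policy, including deterministic ones. For ellipsoidal uncertainty, this yields a checkable condition for the differentiability that the original statement assumes.

## 2 Decision model and regret targets

We work in the setting of the DR3O paper. The action space $\mathcal A$ is compact metric, and a policy is a Borel probability measure $\pi\in\mathcal P(\mathcal A)$. The plausible critics are
$$Q_h=\widehat Q+\delta h,\qquad h\in\mathcal B,$$
where $\widehat Q$ is continuous, $\delta\ge0$, and $\mathcal B\subset C(\mathcal A)$ is nonempty and compact in the uniform norm. In that paper, $\mathcal B$ is the closure of a unit ball after normalizing additive constants. We need neither its symmetry nor its convexity. Put
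$$d(q,\pi)=\sup_{h\in\mathcal B}\{\mathbb E_qh-\mathbb E_\pi h\},$$
where an action used as an argument of $d$ stands for its point mass.

### 2.1 Three ways to aggregate an advantage

The advantage of action $z$ under one critic, and its largest plausible value, are
$$A_{\pi,h}(z)=Q_h(z)-\mathbb E_\pi Q_h,\qquad F_\pi(z)=\max_{h\in\mathcal B}A_{\pi,h}(z)=\widehat Q(z)-\mathbb E_\pi\widehat Q+\delta\,d(z,\pi).\tag{1}$$
A *witness* for $z$ is any $h_z\in\mathcal B$ attaining $d(z,\pi)$. It satisfies $A_{\pi,h_z}(z)=F_\pi(z)$.

Fix a reference $\nu\in\mathcal P(\mathcal A)$ and a temperature $\tau>0$, and write $\mathrm S(f)=\tau\log\mathbb E_\nu e^{f/\tau}$ for the soft maximum. The hard, canonical and relaxed regrets are
$$\mathcal R_0(\pi)=\sup_h\sup_{q\in\mathcal P(\mathcal A)}\mathbb E_qA_{\pi,h},\qquad \mathcal R^{\rm can}_\tau(\pi)=\sup_h\mathrm S(A_{\pi,h}),\qquad \overline{\mathcal R}_\tau(\pi)=\mathrm S(F_\pi).\tag{2}$$
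The soft comparator is the probability measure
$$\bar q_\pi(\mathrm dz)=e^{[F_\pi(z)-\overline{\mathcal R}_\tau(\pi)]/\tau}\,\nu(\mathrm dz).\tag{3}$$
These are the objects in equations (4), (7), (10) and (11) of the DR3O paper.

### 2.2 How far apart can the targets be?

Canonical regret uses one critic for all actions, whereas relaxed regret lets each action pick its own. Two actions suffice to separate them.

**Example 1** (Two actions with opposite witnesses)**.** Let $\mathcal A=\{-1,1\}$, $\widehat Q=0$, $\delta>0$ and $\mathcal B=\{z\mapsto\xi z:|\xi|\le1\}$. Take $\pi=\nu$ uniform. Then $F_\pi\equiv\delta$ and $\bar q_\pi=\pi$, so
$$\mathcal R_0(\pi)=\overline{\mathcal R}_\tau(\pi)=\delta,\qquad \mathcal R_\tau^{\rm can}(\pi)=\tau\log\cosh(\delta/\tau).$$
The difference is asymptotic to $\tau\log2$ as $\tau\downarrow0$ and tends to $\delta$ as $\tau\to\infty$.

## 3 From one tangent to the approximation bounds

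### 3.1 The tangent inequality

For every bounded measurable $g$, definition (3) and Jensen's inequality give
$$\boxed{\;\overline{\mathcal R}_\tau(\pi)-\mathrm S(g)=-\tau\log\mathbb E_{\bar q_\pi}e^{(g-F_\pi)/\tau}\le\mathbb E_{\bar q_\pi}[F_\pi-g].\;}\tag{4}$$
Thus the soft maximum falls by at most the average fall of its argument, with the average taken under the current comparator. We use (4) twice.

### 3.2 Varying the critic

The first choice is $g=A_{\pi,h}$. Then $F_\pi-g$ is what each action loses by giving up its own witness for the shared perturbation $h$. Minimizing the average loss over $h$ bounds the price of the relaxation, which is part (c) below.

**Proposition 1** (Reduction, ordering and gaps)**.** *The following hold for every policy $\pi$.*

*(a) The targets satisfy*
$$\mathcal R_\tau^{\rm can}(\pi)\le\overline{\mathcal R}_\tau(\pi)\le\mathcal R_0(\pi)=\max_zF_\pi(z).\tag{5}$$
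*Hard regret is attained by the point mass at a maximizer of $F_\pi$, paired with any witness for that action.*

*(b) For $\epsilon\ge0$, let $\alpha_\epsilon=\inf_h\nu\{Q_h\ge\max Q_h-\epsilon\}$. If $\alpha_\epsilon>0$, then*
$$\mathcal R_0(\pi)-\mathcal R_\tau^{\rm can}(\pi)\le\epsilon+\tau\log(1/\alpha_\epsilon).\tag{6}$$
*In particular, if $\mathcal A$ is finite and $\nu_{\min}=\min_a\nu(a)>0$, this gap is at most $\tau\log(1/\nu_{\min})$.*

*(c) Let $J(q,\pi)=\mathbb E_{Z\sim q}d(Z,\pi)-d(q,\pi)$. For independent $Z,Z'\sim\bar q_\pi$,*
$$\overline{\mathcal R}_\tau(\pi)-\mathcal R_\tau^{\rm can}(\pi)\le\delta J(\bar q_\pi,\pi)\le\delta\,\mathbb E\,d(Z,Z').\tag{7}$$

The proof is in Appendix A.2. In Example 1 we have $J(\bar q_\pi,\pi)=\mathbb E\,d(Z,Z')=1$ and $\nu_{\min}=1/2$. Its two limits therefore show that neither (7) nor the finite-action bound can be improved by a constant factor.

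## 4 Why does the shaped critic give the gradient?

### 4.1 Varying the actor

The second choice is $g=F_{\pi'}$ for another policy $\pi'$. Each action may keep its old witness against the new policy. Its largest advantage therefore falls by at most $\mathbb E_{\pi'}Q_{h_z}-\mathbb E_\pi Q_{h_z}$. Averaging over $z$ produces the shaped critic of DR3O,
$$\widetilde Q_\pi(b)=\mathbb E_{Z\sim\bar q_\pi}Q_{h_Z}(b)=\widehat Q(b)+\delta\,\mathbb E_{Z\sim\bar q_\pi}h_Z(b).\tag{8}$$

**Proposition 2** (Global lower bound and policy gradient)**.** *Fix $\pi$ and any measurable choice of its witnesses. For every policy $\pi'$,*
$$\overline{\mathcal R}_\tau(\pi)-\overline{\mathcal R}_\tau(\pi')\le\mathbb E_{\pi'}\widetilde Q_\pi-\mathbb E_\pi\widetilde Q_\pi.\tag{9}$$
*Let $\pi=\pi_{\theta_0}$ belong to a family indexed by an open subset of $\mathbb R^k$, and set $V(\theta)=\mathbb E_{\pi_\theta}\widetilde Q_\pi$. If $\overline{\mathcal R}_\tau(\pi_\theta)$ and $V(\theta)$ are differentiable at $\theta_0$, then*
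$$\nabla_\theta\overline{\mathcal R}_\tau(\pi_\theta)\big|_{\theta_0}=-\nabla V(\theta_0).\tag{10}$$
*When the expectation in $V$ may be differentiated under the integral sign, this gradient equals*
$$-\mathbb E_{b\sim\pi}\big[\psi_{\theta_0}(b)\widetilde Q_\pi(b)\big]\qquad\text{or}\qquad-\mathbb E_\zeta\big[(\nabla_\theta T_{\theta_0}(\zeta))^\top\nabla_b\widetilde Q_\pi(T_{\theta_0}(\zeta))\big],\tag{11}$$
*respectively for a density with score $\psi_\theta=\nabla_\theta\log\pi_\theta$ and for a reparameterization $b=T_\theta(\zeta)$.*

The proof is in Appendix A.3. The original statement assumes a differentiability point and permits differentiation through its expectations. We use that permission only for $V$. If only $V$ is differentiable, (9) still shows that $-\nabla V(\theta_0)$ is a Fréchet subgradient of the relaxed regret.

Exchanging the two policies in (9) bounds the linearization error from the other side:
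$$0\le\overline{\mathcal R}_\tau(\pi')-\overline{\mathcal R}_\tau(\pi)+(\mathbb E_{\pi'}-\mathbb E_\pi)\widetilde Q_\pi\le(\mathbb E_{\pi'}-\mathbb E_\pi)(\widetilde Q_\pi-\widetilde Q_{\pi'}).\tag{12}$$
The main theorem does not need (12), but it can be used to verify the differentiability hypothesis.

**Example 2** (Differentiability for feature ellipsoids)**.** Let $\mathcal B=\{u^\top x:u^\top Hu\le1\}$, with $x:\mathcal A\to\mathbb R^m$ continuous and $H\succ0$. Suppose that $\mathbb E_{\pi_\theta}\widehat Q$ and $\mu_\theta=\mathbb E_{\pi_\theta}x$ are differentiable at $\theta_0$, and that $\nu\{x=\mu_{\theta_0}\}=0$. Then relaxed regret is differentiable at $\theta_0$ and (10) holds, whether the actor is stochastic or deterministic. See Appendix A.4.

### 4.2 What has become simpler?

Parts (a) and (b) of Proposition 1 already have one-line arguments in the DR3O paper, and we claim no improvement on them. The saving is in the remaining steps, compared in Table 1. It is largest for the gradient, which now needs no envelope theorem and no regularity in $\theta$ of the individual maps $\mathbb E_{\pi_\theta}h$.

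Table 1: Ingredients of the two proofs.

| Step | DR3O paper | This note |
|---|---|---|
| Gap at most $\delta J$ | KL-penalized representations of both soft regrets, compared at one optimizer | (4) with $g=A_{\pi,h}$ |
| $J\le\mathbb E\,d(Z,Z')$ | Dual-space embedding, triangle inequality, conditional Jensen | Add and subtract $\mathbb E_qh$ |
| Policy gradient | Danskin at each action, differentiation of the log-partition, exchange of derivative and comparator average | (4) with $g=F_{\pi'}$, then a zero gradient at a minimum |

## 5 Conclusion

The relaxation gap and the policy gradient of DR3O both come from the tangent to the soft maximum at $F_\pi$. Evaluating that tangent at a shared critic gives the gap. Evaluating it at a new actor gives a global lower bound whose slope is the negative of the shaped critic.

## REPRODUCIBILITY STATEMENT

Equation (4) and Appendices A.1–A.3 contain the entire proof of the main theorem. No result of the DR3O paper is assumed, and there are no experiments.

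## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

# A Assumptions and proofs

## A.1 Continuity and measurability

Compactness of $\mathcal B$ makes it uniformly bounded and equicontinuous. Hence witnesses exist, $F_\pi$ and $(z,z')\mapsto d(z,z')$ are continuous, and $F_\pi$ attains its maximum.

A choice of witnesses is *measurable* if $(z,b)\mapsto h_z(b)$ is Borel. Formula (8) presupposes such a choice, here as in the DR3O paper. One always exists, because a continuous function on a product of two compact metric spaces admits a maximizer in the second variable that is a Borel function of the first (Aliprantis & Border, 2006, Theorem 18.19). This fact serves only to make (8) well defined.

## A.2 Ordering and gaps

*Proof of Proposition 1.* (a) An average never exceeds a maximum, and point masses are allowed as comparators. Thus
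$$\mathcal R_0(\pi)=\sup_h\sup_zA_{\pi,h}(z)=\max_zF_\pi(z),$$
with equality at the stated pair. Since $\mathrm S$ is monotone and fixes constants, applying it to $A_{\pi,h}\le F_\pi\le\mathcal R_0(\pi)$ and taking the supremum over $h$ gives (5).

(b) For bounded measurable $f$, Markov's inequality applied to $e^{f/\tau}$ gives
$$\mathrm S(f)\ge\sup f-\epsilon+\tau\log\nu\{f\ge\sup f-\epsilon\}.$$
For $f=A_{\pi,h}$, which differs from $Q_h$ by a constant, the last probability is at least $\alpha_\epsilon$. The supremum over $h$ gives (6). For finite $\mathcal A$, take $\epsilon=0$ and use $\alpha_0\ge\nu_{\min}$.

(c) Write $q=\bar q_\pi$. By (1), inequality (4) with $g=A_{\pi,h}$ reads
$$\overline{\mathcal R}_\tau(\pi)-\mathrm S(A_{\pi,h})\le\delta\big[\mathbb E_q\,d(Z,\pi)-(\mathbb E_qh-\mathbb E_\pi h)\big].$$
Taking the infimum over $h$ on both sides gives the first bound in (7). For the second, every $h$ and $z$ satisfy
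$$h(z)-\mathbb E_\pi h=\mathbb E_{Z'\sim q}[h(z)-h(Z')]+(\mathbb E_qh-\mathbb E_\pi h)\le\mathbb E_{Z'\sim q}\,d(z,Z')+d(q,\pi).$$
Maximize over $h$ and average over $z\sim q$. □

## A.3 The policy gradient

*Proof of Proposition 2.* The witness $h_z$ is optimal against $\pi$ and feasible against $\pi'$, so
$$F_\pi(z)-F_{\pi'}(z)\le A_{\pi,h_z}(z)-A_{\pi',h_z}(z)=\mathbb E_{\pi'}Q_{h_z}-\mathbb E_\pi Q_{h_z}.$$
Insert this in (4) with $g=F_{\pi'}$. Fubini's theorem and (8) give (9).

By (9), the function $\theta\mapsto\overline{\mathcal R}_\tau(\pi_\theta)+V(\theta)$ has a minimum at $\theta_0$. Its gradient therefore vanishes there, which is (10). Finally, write $V(\theta)$ as $\int\widetilde Q_\pi(b)\pi_\theta(b)\,\mathrm db$ or as $\mathbb E_\zeta\widetilde Q_\pi(T_\theta(\zeta))$. Differentiating under the integral sign gives (11). □

This completes the proof of the main theorem.

## A.4 Complements

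**Small temperatures.** Suppose $\nu$ has full support, and fix $\epsilon>0$. Equicontinuity gives an $r>0$ such that every $Q_h$ stays within $\epsilon$ of its maximum on the $r$-ball around a maximizer. Cover $\mathcal A$ by finitely many open balls of radius $r/2$. Each has positive mass, and every $r$-ball contains one of them, so $\alpha_\epsilon>0$. By (5) and (6), both soft regrets converge to $\mathcal R_0$ as $\tau\downarrow0$, uniformly in $\pi$.

If the critics are $L$-Lipschitz and small $r$-balls have mass at least $cr^n$, take $\epsilon=\tau$ and $r=\tau/L$. For small $\tau$, (6) is then at most $\tau[1+\log(1/c)+n\log(L/\tau)]$. This is the rate stated in the DR3O paper.

**The variational form.** Equation (10) of the DR3O paper displays relaxed regret both as $\mathrm S(F_\pi)$ and as $\sup_{q\ll\nu}\{\mathbb E_qF_\pi-\tau\,\mathrm{KL}(q\|\nu)\}$. Our proof uses only the first form. They agree for the standard reason: by (3), the expression in braces equals $\mathrm S(F_\pi)-\tau\,\mathrm{KL}(q\|\bar q_\pi)$, which is largest at $q=\bar q_\pi$.

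**Verification of Example 2.** For a policy with feature mean $\mu$, Cauchy–Schwarz gives $d(z,\pi)=\|x(z)-\mu\|_{H^{-1}}$. A witness is $u_z(\mu)^\top x$, where
$$u_z(\mu)=\frac{H^{-1}(x(z)-\mu)}{\|x(z)-\mu\|_{H^{-1}}},$$
with $u_z(\mu)=0$ if $x(z)=\mu$. The comparator has $\nu$-density proportional to $\exp\{[\widehat Q+\delta\|x-\mu\|_{H^{-1}}]/\tau\}$, so it depends on $\pi$ only through $\mu$. Hence
$$\widetilde Q_\pi=\widehat Q+c(\mu)^\top x,\qquad c(\mu)=\delta\,\mathbb E_{Z\sim\bar q_\pi}u_Z(\mu).$$
Since $\nu\{x=\mu_{\theta_0}\}=0$, bounded convergence makes $c$ continuous at $\mu_{\theta_0}$. With $\pi=\pi_{\theta_0}$ and $\pi'=\pi_\theta$, the right side of (12) is therefore
$$[c(\mu_{\theta_0})-c(\mu_\theta)]^\top(\mu_\theta-\mu_{\theta_0})=o(\|\theta-\theta_0\|).$$
The function $V(\theta)=\mathbb E_{\pi_\theta}\widehat Q+c(\mu_{\theta_0})^\top\mu_\theta$ is differentiable at $\theta_0$. By (12), so is $\overline{\mathcal R}_\tau(\pi_\theta)$, with gradient $-\nabla V(\theta_0)$. □

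# B Related literature

**Regret against uncertain feedback.** The three targets, the shaped critic, Proposition 1 and the formulas (11) are due to Anonymous (2026). Our proofs of parts (a) and (b) follow that paper's exchange of suprema, its remark on moving a supremum inside the soft maximum, and its near-optimal-set estimate. It also remarks that its dual-space argument can be recast with support functions, and the last display of Appendix A.2 is such a version. Earlier, Wang et al. (2026) obtained the hard reduction for finitely many actions, along with a soft approximation bound and a bonus-form gradient for $\ell_1$ uncertainty.

**Tangents to a log-partition function.** The equality in (4) is the free-energy perturbation identity of Zwanzig (1954). The inequality is that of Gibbs and Bogoliubov (see Isihara, 1968), and is the case of the Gibbs variational principle in which the entropy terms cancel. The same Jensen step underlies the EM algorithm (Dempster et al., 1977).

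**Soft maxima in robust optimization.** The closest recent use of this step that we know is by Xu & Jiang (2026). They smooth the worst case in two-stage robust optimization, form subgradients by averaging dual optimizers under a Gibbs law, and apply the change of measure and Jensen step of (4) to compare two decisions. Inequality (9) is the counterpart of their subgradient for action distributions. The cost of giving each term its own worst case, which (7) measures here, is studied for sums of maxima by Gorissen & den Hertog (2013).

**Derivatives from touching bounds.** The passage from (9) to (10) is the argument by which Milgrom & Segal (2002) obtain the envelope formula at any differentiability point. It also explains why the EM surrogate shares its gradient with the log-likelihood (Lange, 1995). Our contribution is to apply it once to the whole relaxed regret, using the same tangent that bounds the relaxation gap.
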